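# On the Finite Sample Accuracy of Bayes Risk Estimation for Smooth Classes with a Regular Boundary

Claude

*Autonomous unpublished manuscript*

***Abstract*—The best accuracy with which the Bayes risk can be estimated from m labeled points is determined for a family of smooth two-class problems. The features have a bounded density on the unit cube in n ≥ 2 dimensions. The difference of the weighted class densities is assumed to have Hölder smoothness s > 1, and to cross zero with nonvanishing gradient, away from the faces of the cube. Provided the constants defining the family are not too restrictive, the minimax error is shown to decay with exponent**

$$\rho=\min\left\{\frac12,\ \frac{4s}{4s+n+1},\ \frac{s(s+1)}{2s+n}\right\}.$$

**The upper and lower bounds agree up to a power of log m, and up to a constant when the third entry exceeds ρ. If n < min{4s − 1, 2s²}, the estimate is asymptotically equivalent to counting the errors of the unknown Bayes rule. If n > 2s, the Bayes risk can be estimated polynomially faster, in the worst case, than any classifier can approach it. The estimator subtracts from a holdout error a series of surface integrals over the estimated decision boundary.**

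***Index Terms*—Bayes risk, Pattern classification, Curse of dimensionality, Minimax estimation, Nonsmooth functionals.**

## I. Introduction

The Bayes risk $R_B$ tells a designer how well any classifier could do with a given set of features, and nearest neighbor methods have long been used to measure it. Cover and Hart [1] placed the limiting nearest neighbor risk between $R_B$ and $2R_B$. Fukunaga and Hummels [2] studied the bias caused by a finite sample. Psaltis, Snapp, and Venkatesh [3] proved that, for smooth densities in $n$ dimensions, this bias has a complete expansion in powers of $m^{-1/n}$, beginning with $m^{-2/n}$. The expansion extends to $k$ neighbors [4], and Snapp and Xu [5] used it to estimate $R_B$ from data. Some assumption such as smoothness is needed, since otherwise every estimate of $R_B$ can converge arbitrarily slowly [6].

These expansions describe the curse of dimensionality for one family of statistics. They leave open the underlying question: *How accurately can the Bayes risk of a smooth problem be determined from m labeled points, by any method?*

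Three lines of earlier work bear on it. Let $s$ denote the number of available derivatives.

- Smooth integral functionals of a density have minimax exponent $\min\{1/2,\,4s/(4s+n)\}$; see [7]–[10]. The Bayes risk is not such a functional, because it is an affine function of an $L^1$ norm.
- For an $L^1$ norm in Gaussian white noise, with no condition on the zero set, the best rate improves only logarithmically on that for recovering the whole function [11], [12].
- If the class densities cross with nonzero slope, as is customary in the analysis of nearest neighbor rules [13], [14], a trained classifier can approach $R_B$ at the rate $m^{-2s/(2s+n)}$ [14], [15]. Its holdout error then has bias $o(m^{-1/2})$ when $s>n/2$.

The last principle also underlies inference on the value of an optimal treatment rule [16], [17], and related integrals over level sets are studied in [18]. For ensemble estimates of $R_B$, the parametric rate has been reported when the smoothness is of the order of the dimension [19]. To our knowledge, the optimal rate for a regular decision boundary has not been determined.

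Our main result is that, under Hypotheses H1–H4 of Section III, the minimax error is $m^{-\rho}$ up to logarithmic factors, where

$$\rho=\min\{1/2,\rho_1,\rho_2\},\qquad \rho_1=\frac{4s}{4s+n+1},\qquad \rho_2=\frac{s(s+1)}{2s+n}. \tag{1}$$

Here $n\ge2$ and $s>1$, and the lower bound requires the constants in the hypotheses to admit one fixed example and its perturbations. Each of the three exponents governs a range of $(s,n)$. The exponent $\rho_1$ is that of a smooth functional in one additional dimension. The exponent $\rho_2$ is quadratic in the smoothness, and can be the smallest only when $s<3$. Together they place the threshold for the parametric rate at

$$s=\max\left\{\frac{n+1}{4},\ \sqrt{\frac n2}\right\}.$$

The estimator adapts an idea of Kerkyacharian and Picard [9] and Robins *et al.* [10]: expand about a pilot estimate, and retain only some combinations of scales in each multilinear term. The difficulty here is that the terms live on a random hypersurface and involve derivatives of increasing order. We use about $\log m$ terms and control them all with one inequality between exponents. The lower bound with exponent $\rho_1$ follows the random sign method of [8]. The one with exponent $\rho_2$ applies moment matching, as in [11], to a ripple parallel to the decision boundary. It is related to the smoothness thresholds for functionals in Gaussian shift models [20].

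Section II formulates the problem, Section III states the results, and Section IV proves them. Section V discusses consequences and limitations.

*On Notation:* Logarithms are natural. The letters $c,C$ denote positive constants that depend only on the parameters $n,s,b,B$ of the hypotheses, and may change from line to line. "Large" means larger than such a constant. We write $\partial^\alpha$ for a partial derivative of order $|\alpha|$, and $\sigma$ for $(n-1)$-dimensional surface measure. We set $\operatorname{sgn}0=1$. For a kernel $K$, we put $K_h(x)=h^{-n}K(x/h)$.

## II. Estimation of the Bayes Risk

Two classes have prior probabilities $P_1,P_2$ and densities $f_1,f_2$ on $Q=[0,1]^n$, all unknown. A labeled point is a pair $(X,Y)$, with $Y=1$ for the first class and $Y=-1$ for the second. Put

$$f=P_1f_1+P_2f_2,\qquad g=P_1f_1-P_2f_2.$$

Then $\boldsymbol E[Y\phi(X)]=\int\phi g$ for every bounded measurable $\phi$.

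### A. Risk and Regret

A classifier $\phi:Q\to\{-1,1\}$ has risk $R(\phi)=\frac12(1-\int\phi g)$. The Bayes rule is $\beta=\operatorname{sgn}g$, and

$$R_B=\frac12\left(1-\int|g|\right),\qquad R(\phi)-R_B=\frac12\int(|g|-\phi g). \tag{2}$$

We call the second quantity the *regret* of $\phi$. A holdout sample estimates $R(\phi)$ at the parametric rate. The real task is therefore to estimate the regret of a trained classifier.

### B. Finite Sample Error

For a family $\mathscr P$ of problems, define

$$\Delta_m=\inf_{\hat R}\ \sup_{\mathscr P}\ \boldsymbol E|\hat R-R_B|.$$

The infimum is over all estimates based on $m$ independent labeled points.

## III. Convergence Rate

Fix $n\ge2$, $s>1$, $0<b<1/4$, and $B\ge1$. Let $s_0$ be the greatest integer strictly less than $s$. The family $\mathscr P$ consists of the problems that satisfy the following conditions.

*Hypotheses:*

H1. The mixture density satisfies $f\le B$.

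H2. The partial derivatives of $g$ of order at most $s_0$ are bounded by $B$ on $Q$. Those of order $s_0$ are Hölder continuous with exponent $s-s_0$ and constant $B$.

H3. $|\nabla g(x)|\ge b$ whenever $|g(x)|<b$.

H4. $|g(x)|\ge b$ whenever $x$ is within distance $b$ of $\partial Q$.

*Example:* (*A normal class on a uniform background*). Let $f_2=1$, and let $f_1$ be a spherical normal density truncated to $Q$. If the zero set of $g$ is a sphere of positive radius inside the open cube, then for every $s>1$ the hypotheses hold with suitable $b$ and $B$. ■

*Remarks:* No smoothness or lower bound is required of $f$. The conditions of [3], taken on a cube and with bounded derivatives through order $s$, imply H1, H2, and H4. The additional hypothesis H3 makes the decision boundary a regular hypersurface.

*Theorem 1:* Under Hypotheses H1–H4, for all large $m$,

$$\Delta_m\le C\left(m^{-1/2}+m^{-\rho_1}+m^{-\rho_2}(\log m)^C\right). \tag{3}$$

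There are $b_0,B_0>0$, depending only on $n$ and $s$, such that if $b\le b_0$ and $B\ge B_0$, then for all large $m$,

$$\Delta_m\ge c\left(m^{-1/2}+m^{-\rho_1}+m^{-\rho_2}(\log m)^{-s-1}\right). \tag{4}$$

Above the parametric threshold, ignorance of the Bayes rule costs nothing to first order.

*Theorem 2:* Under Hypotheses H1–H4, suppose that $n<\min\{4s-1,2s^2\}$. There is an estimate $\hat R$ such that

$$\sup_{\mathscr P}\ \boldsymbol E\left|\hat R-\frac1m\sum_{i=1}^m1\{\beta(X_i)\ne Y_i\}\right|=o(m^{-1/2}).$$

In particular, for each problem in $\mathscr P$, $\sqrt m(\hat R-R_B)$ is asymptotically normal with mean zero and variance $R_B(1-R_B)$.

For comparison, we record that the usual lower bound for classification (cf. [15]) holds within our family.

*Assertion 1:* If $b\le b_0$ and $B\ge B_0$, then for large $m$ every classifier $\hat\phi$ trained on $m$ points satisfies

$$\sup_{\mathscr P}\ \boldsymbol E[R(\hat\phi)-R_B]\ge c\,m^{-2s/(2s+n)}.$$

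Comparing exponents gives the following.

*Corollary 1:* Let $b\le b_0$ and $B\ge B_0$. If $n>\min\{4s-1,2s^2\}$, no estimate has error $O(m^{-1/2})$ uniformly over $\mathscr P$. If $n>2s$, then $\Delta_m$ is smaller than the minimax regret by a positive power of $m$.

## IV. Asymptotic Analysis

After three preparatory lemmas, we construct the estimator and represent the regret as a series of surface integrals. We then bound each term and sum over all orders and scales. The lower bounds are proved last.

### A. Technical Lemmas

Let $Q'=[b/2,1-b/2]^n$.

*Lemma 1:* There is $c_0>0$ with the following property. Let $u\in C^1(Q')$ satisfy $|u-g|+|\nabla u-\nabla g|\le c_0$, and let $|v|\le b/4$. Then the level set $\{u=v\}$ lies in $[b,1-b]^n$, and $|\nabla u|\ge b/2$ on it. Its surface measure in any ball of radius $r$ is at most $Cr^{n-1}$.

*Proof:* If $c_0\le b/4$, the level set lies in $\{|g|\le b/2\}$. The first two claims then follow from H3 and H4.

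By H2, we can divide $Q'$ into at most $C$ cubes on each of which $\nabla g$ varies by at most $b/(2\sqrt n)$. If such a cube meets the level set, one partial derivative of $g$ has modulus at least $b/(2\sqrt n)$ throughout it. For small $c_0$, the same partial derivative of $u$ has modulus at least $b/(4\sqrt n)$. Within the cube, the level set is therefore a graph whose area is at most $C$ times that of its projection. ■

Taking $u=g$ and applying the coarea formula gives

$$\operatorname{vol}\{|g|\le t\}\le Ct\qquad(t>0). \tag{5}$$

Where $\nabla u\ne0$, define

$$\mathcal D_u\phi=-\operatorname{div}\left(\phi\,\frac{\nabla u}{|\nabla u|^2}\right).$$

*Lemma 2:* Let $j\ge2$ and $\Omega>0$, and let $u$ be smooth. Suppose that at a given point $|\nabla u|\ge b/2$ and $|\partial^\alpha\nabla u|\le C\Omega^{|\alpha|}$ for $|\alpha|\le j-2$. Then at that point

$$\frac{\mathcal D_u^{\,j-2}(\phi_1\cdots\phi_j)}{|\nabla u|}=\sum_{|\alpha_1|+\cdots+|\alpha_j|\le j-2}c_{\alpha_1,\dots,\alpha_j}\prod_{i=1}^j\partial^{\alpha_i}\phi_i,$$

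where the coefficients do not depend on the $\phi_i$, and

$$\sum|c_{\alpha_1,\dots,\alpha_j}|\,\Omega^{|\alpha_1|+\cdots+|\alpha_j|}\le C(Cj\Omega)^{j-2}.$$

*Proof:* Expand by the product rule, using

$$\partial_a|\nabla u|^{-2}=-2|\nabla u|^{-4}\sum_{a'}\partial_{a'}u\,\partial_a\partial_{a'}u.$$

After $r$ applications of $\mathcal D_u$, each term is, up to sign, a product of one derivative of each $\phi_i$, at most $3r$ derivatives of components of $\nabla u$, and at most $2r$ factors $|\nabla u|^{-2}$. The orders of these derivatives, which may be zero, add up to $r$. For $r\le j$, one more application multiplies the number of terms by at most $Cj$. Take $r=j-2$ and bound each term. ■

The last lemma is the standard method of two priors [21, Sec. 2.7.4].

*Lemma 3:* Let $\pi_+,\pi_-$ be priors on $\mathscr P$ under which the laws of the sample are within total variation distance $1/2$. Suppose that $|r_+-r_-|\ge4\delta$ and $\pi_\pm\{|R_B-r_\pm|>\delta\}\le1/8$. Then $\Delta_m\ge\delta/8$.

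*Proof:* Test between the priors by choosing the nearer of $r_+,r_-$ to $\hat R$. The two error probabilities add up to at least $1/2$. The two probabilities of $|\hat R-R_B|\ge\delta$ therefore add up to at least $1/4$. ■

### B. Construction of the Estimator

Split the sample into a pilot block of size $N$, a correction block of size $N$, and a test block of size $m-2N$. Assume that $N$ is large, and put

$$\lambda=\log N,\qquad \Lambda=\lambda^3,\qquad J=\lceil\lambda\rceil,\qquad \kappa=\frac{n+1}{4s},\qquad A=27(1+\kappa).$$

Let $h_l=2^{-l}N^{-1/(2s+n)}$, and let $L$ be the largest integer for which

$$h_L\ge\lambda^Ah_0^s. \tag{6}$$

Since $s>1$, we have $0\le L\le C\lambda$.

Let $k(x)$ be $\exp(-1/(1-4|x|^2))$ times an even polynomial for $|x|<1/2$, and zero elsewhere. Choose the polynomial so that $k$ has integral one and its moments of orders $1,\dots,s_0$ vanish. This function obeys the standard Gevrey bound $|\partial^\alpha k|\le C^{|\alpha|+1}(|\alpha|!)^2$. The kernel

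$$K=2k-k*k$$

has the same moment properties and is supported in the unit ball. It satisfies $|\partial^\alpha K|\le C\Lambda^{|\alpha|}$ for $|\alpha|\le J+1$.

Write $g_h=K_h*g$. Taylor's formula gives, on $Q'$ and for $h\le h_0$ and $|\alpha|\le J$,

$$|g_h-g|\le Ch^s,\qquad |\nabla g_h-\nabla g|\le Ch^{s-1},\qquad |\partial^\alpha\nabla g_h|\le C(\Lambda/h)^{|\alpha|}. \tag{7}$$

The first bound also holds for $k_h*g$.

From the pilot block form

$$p(x)=\frac1N\sum_iY_iK_{h_0}(x-X_i),\qquad \Sigma=\{x\in Q':p(x)=0\}.$$

The pilot classifier $\hat\beta$ equals $\operatorname{sgn}p$ on $Q'$. On $Q\setminus Q'$ it equals the sign of $p$ at a fixed corner of $Q'$. For $j\ge2$, define the multilinear form

$$I_j(\phi_1,\dots,\phi_j)=\int_\Sigma\frac{\mathcal D_p^{\,j-2}(\phi_1\cdots\phi_j)}{|\nabla p|}\,d\sigma.$$

Decompose the residual $d=g_{h_L}-p$ by scale:

$$d=\sum_{l=0}^Ld_l,\qquad d_0=g_{h_0}-p,\qquad d_l=g_{h_l}-g_{h_{l-1}}\quad(l\ge1).$$

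For each $j$, take $j$ disjoint parts of the correction block, each of size $\lfloor N/j\rfloor$. Let $\hat d_l^{(i)}$ be obtained from $d_l$ by replacing every $g_h(x)$ with the average of $YK_h(x-X)$ over the $i$th part. Given the pilot block, these estimates are unbiased, and they are independent for different $i$. The same data may be reused for different $j$.

For $\boldsymbol l=(l_1,\dots,l_j)\in\{0,\dots,L\}^j$, let $\underline h=\min_ih_{l_i}$ and $\gamma_i=(h_0/h_{l_i})^{n+2s}$. Define

$$a(\boldsymbol l)=\underline h^{\,2-j}\prod_{i=1}^jh_{l_i}^s,\qquad v(\boldsymbol l)=a(\boldsymbol l)\left(\underline h^{\,n-1}\prod_{i=1}^j\gamma_i\right)^{1/2}. \tag{8}$$

These numbers will measure the size of a term and the standard deviation of its estimate. We estimate a term only if the second does not exceed the first:

$$\hat{\mathcal E}=\sum_{j=2}^J\frac1{j!}\sum_{\boldsymbol l:\ v(\boldsymbol l)\le a(\boldsymbol l)}I_j\big(\hat d_{l_1}^{(1)},\dots,\hat d_{l_j}^{(j)}\big). \tag{9}$$

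If $\Sigma$ meets $\partial Q'$ or contains a critical point of $p$, we set $\hat{\mathcal E}=0$ instead.

*Algorithm:* Compute the error rate of $\hat\beta$ on the test block, subtract $\hat{\mathcal E}$, and truncate the result to $[0,1]$. This is $\hat R$.

### C. Integral Representation of the Regret

Let $\mathscr G$ be the event that, on $Q'$,

$$|\partial^\alpha d_0|\le\lambda h_0^s(\Lambda/h_0)^{|\alpha|}\qquad(|\alpha|\le J). \tag{10}$$

At a fixed point, $(h_0/\Lambda)^{|\alpha|}\partial^\alpha p$ is a sum of independent terms. Each term, and also the variance of the sum, is bounded by $C/(Nh_0^n)=Ch_0^{2s}$. By Bernstein's inequality, a deviation of $\lambda h_0^s/2$ has probability at most $2e^{-c\lambda^2}$. These functions and their means have Lipschitz constants at most $N^C$. A union bound over a grid of $N^C$ points, and over $\alpha$, thus gives $\boldsymbol P(\mathscr G^c)\le1/N$.

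Until further notice, fix a pilot block in $\mathscr G$. For $l\ge1$, every derivative of $K_{h_l}-K_{h_{l-1}}$ annihilates polynomials of degree at most $s_0$. Hence

$$|\partial^\alpha d_l|\le Ch_l^s(\Lambda/h_l)^{|\alpha|}\qquad(l\ge1,\ |\alpha|\le J). \tag{11}$$

Put $u_t=p+td$ for $0\le t\le1$. Since $\lambda\Lambda h_0^{s-1}\to0$, (7) and (10) show that Lemma 1 applies to every $u_t$. They also give, for $|\alpha|\le J-1$,

$$|\partial^\alpha\nabla p|\le C(\Lambda/h_0)^{|\alpha|},\qquad |\partial^\alpha\nabla u_t|\le C(\Lambda/h_L)^{|\alpha|}. \tag{12}$$

The collar in H4 is connected because $n\ge2$, so $\hat\beta=\beta$ there. By (2), the regret of $\hat\beta$ is $\mathcal E(g)$, where

$$\mathcal E(u)=\frac12\int_{Q'}(|u|-\hat\beta u).$$

We first show that smoothing changes the regret by one order less than it changes $g$.

*Lemma 4:* $|\mathcal E(g)-\mathcal E(g_{h_L})|\le Ch_L^{s+1}$.

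*Proof:* Write $h=h_L$. Pointwise,

$$0\le|g_h|-\beta g_h\le2|g_h-g|\,1\{|g|\le|g_h-g|\}.$$

By (5) and (7), this has integral at most $Ch^{2s}\le Ch^{s+1}$. It remains to bound $\int w(g-g_h)$, where $w=\beta-\hat\beta$.

The function $w$ is supported in $[b,1-b]^n$, and by Lemma 1 its total variation is at most $C$. Therefore $\|w-k_h*w\|_1\le Ch$. The definition of $K$ and the symmetry of $k$ now give

$$\left|\int w(g-g_h)\right|=\left|\int(w-k_h*w)(g-k_h*g)\right|\le Ch^{s+1}.\qquad■$$

*Lemma 5:*

$$\left|\mathcal E(g_{h_L})-\sum_{j=2}^J\frac{I_j(d,\dots,d)}{j!}\right|\le\frac1N.$$

*Proof:* Let $\mu_\epsilon$ be a smooth even probability density on $[-\epsilon,\epsilon]$, where $\epsilon<b/4$. Define $F_\epsilon(t)$ as $\mathcal E(u_t)$, with the absolute value function replaced by its convolution with $\mu_\epsilon$. As $\epsilon\to0$, both $F_\epsilon(0)$ and $F_\epsilon'(0)$ tend to zero, and $F_\epsilon(1)\to\mathcal E(g_{h_L})$.

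For any smooth $\mu$, we have $\mu'(u)=|\nabla u|^{-2}\,\nabla u\cdot\nabla[\mu(u)]$. Repeated integration by parts therefore gives, for $j\ge2$,

$$F_\epsilon^{(j)}(t)=\int\mu_\epsilon^{(j-2)}(u_t)\,d^j=\int\mu_\epsilon(u_t)\,\mathcal D_{u_t}^{\,j-2}(d^j).$$

There are no boundary terms, by Lemma 1. The coarea formula shows that $F_\epsilon^{(j)}(0)\to I_j(d,\dots,d)$.

By (10) and (11), $|\partial^\alpha d|\le C\lambda h_0^s(\Lambda/h_L)^{|\alpha|}$. Combining the coarea formula with Lemmas 1 and 2, (12), and (6), we obtain

$$|F_\epsilon^{(J+1)}(t)|\le C\left(\frac{CJ\Lambda}{h_L}\right)^{J-1}(C\lambda h_0^s)^{J+1}\le(C\lambda^{5-A})^{J-1}\le\frac1N.$$

Apply Taylor's formula to $F_\epsilon$ and let $\epsilon\to0$. ■

### D. Size and Variance of a Term

Let $\nu$ be the number of zero entries of $\boldsymbol l$. Put $\Gamma=C\lambda^\nu$ if $j=2$, and $\Gamma=\lambda^{6j}$ if $3\le j\le J$.

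*Lemma 6:* Conditionally on the pilot block,

$$|I_j(d_{l_1},\dots,d_{l_j})|\le\Gamma a(\boldsymbol l),\qquad \operatorname{Var}I_j\big(\hat d_{l_1}^{(1)},\dots,\hat d_{l_j}^{(j)}\big)\le\Gamma^2v(\boldsymbol l)^2.$$

*Proof:* Define the normalized fields

$$Z_i^\alpha(x)=\frac{\partial^\alpha\hat d_{l_i}^{(i)}(x)}{\lambda^{1\{l_i=0\}}\,h_{l_i}^s\,(\Lambda/h_{l_i})^{|\alpha|}}.$$

By (10) and (11), their means are bounded by $C$. Apply Lemma 2 with $\Omega=\Lambda/\underline h$. At each $x\in\Sigma$, the integrand of $I_j$ is a linear combination of products $\prod_iZ_i^{\alpha_i}(x)$. The absolute values of its coefficients add up to at most

$$C(Cj\Lambda)^{j-2}\lambda^\nu a(\boldsymbol l). \tag{13}$$

Taking expectations, and using independence and $\sigma(\Sigma)\le C$, proves the first bound.

The kernel at level $l$ is supported in a ball of radius $2h_l$. By H1 and the identity $N^{-1}=h_0^{n+2s}$,

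$$|\operatorname{Cov}(Z_i^\alpha(x),Z_i^{\alpha'}(x'))|\le Cj\,w_i(x,x'),$$

where

$$w_i(x,x')=\gamma_i1\{|x-x'|\le4h_{l_i}\}+h_0^n.$$

The first summand accounts for the mean of the product of two kernel terms. The second accounts for the product of their means, each of which is at most $Ch_0^{-s}$ after normalization. By independence of the $j$ parts,

$$\left|\operatorname{Cov}\left(\prod_iZ_i^{\alpha_i}(x),\prod_iZ_i^{\alpha_i'}(x')\right)\right|\le(Cj)^j\left[\prod_i(1+w_i(x,x'))-1\right].$$

Expand the bracket into fewer than $3^j$ terms and integrate over $\Sigma\times\Sigma$. We claim that each integral is at most $C\underline h^{\,n-1}\prod_i\gamma_i$.

Let $i_*$ be an index with $h_{l_{i_*}}=\underline h$, and note that every $\gamma_i\ge1$. If a term contains the indicator belonging to $i_*$, the claim follows from Lemma 1. Any other term contains another indicator or a factor $h_0^n$, so its integral is at most $Ch_0^{n-1}\prod_{i\ne i_*}\gamma_i$. This suffices, because $h_0^{n-1}\le\gamma_{i_*}\underline h^{\,n-1}$.

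With (13), the standard deviation is at most

$$C(Cj\Lambda)^{j-2}(Cj)^{j/2}\lambda^\nu v(\boldsymbol l)\le\Gamma v(\boldsymbol l).\qquad■$$

### E. Summation over Orders and Scales

By Lemma 6, each tuple contributes an expected error of at most $\Gamma\min\{a,v\}$, whether it is retained in (9) or omitted. The next lemma is the central estimate.

*Lemma 7:*

$$\sum_{j=2}^J\sum_{\boldsymbol l}\Gamma\min\{a(\boldsymbol l),v(\boldsymbol l)\}\le C\left(N^{-\rho_1}+\lambda^{24}N^{-\rho_2}\right).$$

*Proof:* Write $h_{l_i}=h_0^{1+y_i}$, and set

$$y=\max_iy_i,\qquad U=\sum_iy_i,\qquad \xi=(j-2)(s-1-y).$$

By (6),

$$h_0^{s-1-y}\le\lambda^{-A}, \tag{14}$$

so $\xi\ge0$. Formula (8) becomes $a=h_0^S$ and $v=h_0^V$, with

$$S=2s+sU+\xi,\qquad V=2s+\xi+\frac{(n-1)(1+y)}2-\frac{nU}2.$$

Put

$$U_*=\frac{2(n-1)}{4s+n+1},\qquad \tau=2s+sU_*.$$

Then $h_0^\tau=N^{-\rho_1}$ and $\tau<4s$. Substitution gives the identity

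$$(V-\tau)+\kappa(S-\tau)=(1+\kappa)\xi+\frac{n-1}4(2y-U). \tag{15}$$

*Quadratic Terms:* Here $\xi=0$, $2y-U=|y_1-y_2|$, and $S-\tau=s(y_1+y_2-U_*)$. By (15), $\max\{S,V\}-\tau$ is at least $c|y_1-y_2|$. It is also at least $\min\{1,\kappa\}|S-\tau|$. Hence

$$\max\{S,V\}\ge\tau+c\left(|y_1-U_*/2|+|y_2-U_*/2|\right).$$

With $l_*=(U_*/2)\log_2(1/h_0)$, this says that

$$\min\{a,v\}\le h_0^\tau\,2^{-c(|l_1-l_*|+|l_2-l_*|)}.$$

The sum of these bounds is at most $Ch_0^\tau$. A factor $\lambda$ in $\Gamma$ occurs only for an index $l_i=0$, and is absorbed by the accompanying factor $2^{-cl_*}$, which is a negative power of $N$.

*Higher Terms with $U\le2y+\xi/s$:* For $j\ge3$, the number of tuples times $\Gamma$ is at most $\lambda^{8j}$. Since $(n-1)/(4s)\le\kappa$, the right side of (15) is at least $\xi$. Thus $\max\{S,V\}\ge\tau+\xi/(1+\kappa)$. By (14),

$$\min\{a,v\}\le h_0^\tau\lambda^{-27(j-2)}\le h_0^\tau\lambda^{-9j}.$$

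These terms contribute at most $Ch_0^\tau$ in all.

*Higher Terms with $U>2y+\xi/s$:* Since $U\le jy$, we must have $y>(s-1-y)/s$. Equivalently, $1+y>2s/(s+1)$. It follows that

$$\begin{aligned}S&>2s+2sy+2\xi\\&=2s+2(s-1)(1+y)+2(j-3)(s-1-y)\\&>\tau'+2(j-3)(s-1-y),\end{aligned}$$

where $\tau'=2s(3s-1)/(s+1)$. By (14), these terms contribute at most

$$h_0^{\tau'}\sum_{j\ge3}\lambda^{8j-2A(j-3)}\le C\lambda^{24}h_0^{\tau'}.$$

Finally,

$$\tau'-s(s+1)=\frac{s(s-1)(3-s)}{s+1},\qquad \tau'-4s=\frac{2s(s-3)}{s+1}.$$

If $s\le3$, the first identity gives $h_0^{\tau'}\le N^{-\rho_2}$. If $s>3$, the second gives $\tau'>\tau$, so $\lambda^{24}h_0^{\tau'}\le CN^{-\rho_1}$. ■

### F. Proof of the Upper Bounds

Since $h_L<2\lambda^Ah_0^s$, Lemmas 4–7 give, on $\mathscr G$,

$$\boldsymbol E\left[\,|\hat{\mathcal E}-\mathcal E(g)|\ \middle|\ \text{pilot block}\right]\le C\left(N^{-\rho_1}+N^{-\rho_2}\lambda^C\right). \tag{16}$$

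The test error of $\hat\beta$ has conditional mean $R_B+\mathcal E(g)$ and conditional variance at most $1/(m-2N)$. The event $\mathscr G^c$ contributes at most $1/N$ to the expected error. Taking $N=\lfloor m/3\rfloor$ proves (3).

For Theorem 2, take $N=\lfloor m/\log m\rfloor$. The assumption means that $\rho_1,\rho_2>1/2$, so both (16) and $\boldsymbol P(\mathscr G^c)$ are $o(m^{-1/2})$.

On $\mathscr G$, the rules $\hat\beta$ and $\beta$ can differ only where $|g|\le C\lambda h_0^s$. By H1 and (5), this set has probability at most $C\lambda h_0^s=o(1)$. The difference of their test errors therefore has conditional mean $\mathcal E(g)$ and conditional variance $o(1/m)$. Hence $\hat R$ is within $o(m^{-1/2})$, in mean, of the test error of $\beta$.

Since $N=o(m)$, that test error differs from the error rate of $\beta$ on the whole sample by a centered variable of variance $o(1/m)$. All the bounds are uniform over $\mathscr P$. This proves Theorem 2. ■

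### G. Proof of the Lower Bounds

We use problems with $f=1$ and $\boldsymbol P(Y=1\mid X=x)=(1+g(x))/2$.

Take a smooth convex body inside the open cube whose boundary has a flat piece orthogonal to the last coordinate axis. A suitable function of the signed distance to its boundary gives a smooth $g^\circ$ with the following properties:

- $|g^\circ|\le1$, and $g^\circ=1$ near $\partial Q$.
- $\nabla g^\circ\ne0$ wherever $g^\circ=0$.
- On a small cube $W$, with centered coordinates $(x',z)\in\mathbb R^{n-1}\times\mathbb R$, we have $g^\circ=z$ and $|z|\le1/4$.

Let $W'$ be the concentric cube of half the side. Every perturbation of $g^\circ$ below is supported in $W$, has Hölder norm of order $s$ bounded in terms of $n$ and $s$, and tends to zero in $C^1$. For suitable $b_0,B_0$ and large $m$, the resulting problems thus belong to $\mathscr P$, and satisfy $|g|\le1/2$ on $W$.

*Parametric Term:* Add $cm^{-1/2}\omega$ to $g^\circ$, where $\omega\ge0$ is a fixed nonzero smooth function supported in $W\cap\{z>0\}$. The Bayes risk changes by a constant times $m^{-1/2}$. For small $c$, the $\chi^2$ divergence between the two laws of the sample is at most one, so their total variation distance is at most $1/2$. Lemma 3 gives $\Delta_m\ge cm^{-1/2}$.

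*Displacements of the Boundary:* Fix smooth functions $\phi$ and $\psi$, with values in $[0,1]$ and compact supports in $(-\frac12,\frac12)^{n-1}$ and $(-\frac12,\frac12)$, respectively. Let $\psi$ be even, and let both equal one when all coordinates are at most $1/4$ in modulus.

For small $H$, place in $W'$ a number $q\asymp H^{1-n}$ of disjoint cubes of side $H$, centered at points $(x_i',0)$. Put

$$\omega_i(x',z)=\phi\left(\frac{x'-x_i'}H\right)\psi\left(\frac zH\right).$$

Suppose a base function $\bar g$ equals $G(z)$ on $W'$, where $G$ is odd and $G'\ge1/2$. For $|t_i|\le H/8$, the function $g_{\boldsymbol t}=\bar g+\sum_it_i\omega_i$ satisfies

$$\int|g_{\boldsymbol t}|-\int|\bar g|=H^{n-1}\sum_{i=1}^q\int\Phi(t_i\phi(x'))\,dx',\qquad \Phi(t)=2\int_0^tG^{-1}(v)\,dv. \tag{17}$$

To see this, integrate first in $z$, for a displacement $t\psi(z/H)$ with $t>0$. The linear term vanishes because $\psi$ is even. The sign changes only where $-t<G(z)<0$, and there $\psi(z/H)=1$. That interval contributes $2\int(G+t)\,dz=\Phi(t)$. The case $t<0$ follows by symmetry.

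*The Exponent $\rho_1$:* Take $\bar g=g^\circ$, so that $\Phi(t)=t^2$. Let $t_i=\varepsilon_iH^s$ with independent fair signs $\varepsilon_i$. By (17), every choice of signs lowers the Bayes risk by the same amount, of order $H^{2s}$.

Put $\theta=H^{2s}\int\omega_1^2/(1-z^2)$, so that $\theta\le2H^{2s+n}$. With an independent copy $\varepsilon'$ of the signs, the divergence of the mixture from the base law satisfies

$$1+\chi^2=\boldsymbol E\left(1+\theta\sum_i\varepsilon_i\varepsilon_i'\right)^m\le(\cosh m\theta)^q\le\exp\left(Cm^2H^{4s+n+1}\right).$$

Choose $H=cm^{-2/(4s+n+1)}$, with $c$ small enough that $\chi^2\le1$. Lemma 3 gives $\Delta_m\ge cm^{-\rho_1}$.

*The Exponent $\rho_2$:* Put

$$H=m^{-1/(2s+n)},\qquad M=\lceil\log m\rceil,\qquad h=\frac{H^s}{4\pi M}.$$

We must show that $\Delta_m\ge ch^{s+1}$. By the parametric bound, we may assume that $h^{s+1}\ge m^{-1/2}$.

Obtain $\bar g$ by adding to $g^\circ$ the ripple $h^s\sin(z/h)$, multiplied by a fixed smooth cutoff that is supported in $W$ and equals one on $W'$. Then

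$$G(z)=z+h^s\sin(z/h),\qquad G^{-1}(v)=v-h^s\sin(v/h)+O(h^{2s-1}).$$

Consequently, for $0\le t\le\pi hM$,

$$\Phi(t)=t^2+2h^{s+1}\big(\cos(t/h)-1\big)+O(Mh^{2s}). \tag{18}$$

The remainder is $o(h^{s+1})$ because $s>1$.

Let $t_i=\pi h\zeta_i$, with independent $\zeta_i$. Under $\pi_+$, each $\zeta_i$ is binomial with parameters $(M,1/2)$, conditioned to be even. Under $\pi_-$, it is conditioned to be odd. Thus $0\le t_i\le H^s/4$, and for any function $F$,

$$\boldsymbol E_+F(\zeta)-\boldsymbol E_-F(\zeta)=2^{1-M}\sum_{r=0}^M(-1)^r\binom MrF(r). \tag{19}$$

This difference vanishes for polynomials of degree less than $M$. For $F(r)=\cos(\pi r\phi)$ it equals

$$2\operatorname{Re}\left(\frac{1-e^{\mathrm i\pi\phi}}2\right)^M.$$

The last expression is bounded by 2 in modulus, equals 2 when $\phi=1$, and tends to zero when $0\le\phi<1$. By (17), (18), and dominated convergence,

$$\boldsymbol E_+\int|g_{\boldsymbol t}|-\boldsymbol E_-\int|g_{\boldsymbol t}|=qH^{n-1}h^{s+1}\big(4\operatorname{vol}\{\phi=1\}+o(1)\big)\ge ch^{s+1}.$$

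Under either prior, the standard deviation of (17) is at most

$$C\sqrt q\,H^{n-1+2s}\le Cm^{-1/2}H^{s-1/2}=o(h^{s+1}).$$

The Bayes risks are therefore separated as Lemma 3 requires.

It remains to compare the laws of the sample. Condition on the features, whose distribution is the same under both priors. Each small cube has expected count $mH^n=H^{-2s}$. By the Chernoff bound, all the counts are at most $2H^{-2s}$ with probability tending to one. The labels in different cubes are conditionally independent under either mixture.

In the $i$th cube, the likelihood ratio of the labels with respect to $\bar g$ is $\prod_a(1+t_i\eta_a)$, where

$$\eta_a=\frac{Y_a\omega_i(X_a)}{1+Y_a\bar g(X_a)}.$$

Under $\bar g$, the $\eta_a$ are independent and centered, with variance at most 2. Products over distinct sets of indices are thus orthogonal. By (19), all products of degree less than $M$ cancel between the two mixtures. The difference of the mixed likelihood ratios therefore has second moment at most

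$$4\sum_{r\ge M}\left(\frac{H^s}4\right)^{2r}\frac{(4H^{-2s})^r}{r!}\le\frac2{M!}.$$

Summing over the cubes, the total variation distance is at most $o(1)+Cq/\sqrt{M!}$. This tends to zero, since $q\le Cm$ and $M\ge\log m$. Lemma 3 completes the proof of (4), and of Theorem 1. ■

*Proof of Assertion 1:* Use $\bar g=g^\circ$ and $t_i=\varepsilon_iH^s$, now with $H=cm^{-1/(2s+n)}$. For small $c$, changing one sign changes the law of the sample by at most $1/2$ in total variation.

On the set where $\omega_i=1$ and $|z|\le H^s/2$, the Bayes rule equals $\varepsilon_i$ and $|g_{\boldsymbol t}|\ge H^s/2$. This set has volume at least $cH^{n-1+s}$. Averaged over the signs, any trained classifier disagrees with $\varepsilon_i$ at each of its points with probability at least $1/4$. By (2), the average regret is at least $cqH^{n-1+2s}\ge cH^{2s}$. ■

## V. Discussion

The two nonparametric exponents have different sources. The leading term of the regret is

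$$\frac12\int_\Sigma\frac{d^2}{|\nabla p|}\,d\sigma.$$

Perturbations of width $H$ change this quantity by $H^{2s}$, as they would a quadratic functional over the whole cube. Only the points in a layer of thickness $H$ carry information about them, however, and this turns $n$ into $n+1$.

The exponent $\rho_2$ comes from uncertainty about where the boundary lies. Its position can be resolved only to about $h=m^{-s/(2s+n)}$. A ripple of that wavelength may have amplitude $h^s$. It changes the Bayes risk by about $h^{s+1}$, with a sign that depends on where the boundary falls within a period. In our construction the ripple itself is known to the statistician, and the error is still unavoidable.

*Example:* (*Two derivatives*). For $s=2$, all three regimes occur:

$$\rho=\begin{cases}1/2,&2\le n\le7,\\ 8/(n+9),&7\le n\le11,\\ 6/(n+4),&n\ge11.\end{cases}$$

By Assertion 1, the holdout error of any classifier has worst-case bias at least of order $m^{-4/(n+4)}$. It loses the parametric rate as soon as $n\ge5$. ■

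*Example:* (*High dimension*). Let $s\ge3$ and $n\ge4s-1$. Estimating $R_B$ to within $\epsilon$ takes on the order of $\epsilon^{-1-(n+1)/(4s)}$ labeled points. Training a classifier with regret $\epsilon$ takes at least on the order of $\epsilon^{-1-n/(2s)}$. The coefficient of the dimension in the exponent is halved. ■

The proof of (3) uses only that $Y$ is bounded and that $\boldsymbol E[Y\phi(X)]=\int\phi g$. With the test average of $Y\hat\beta(X)$ plus $2\hat{\mathcal E}$, truncated to the range of $|Y|$, it estimates $\int|g|$ at the same rate for any bounded response satisfying H1–H4. This covers unequal misclassification costs. It also covers the value of the best treatment rule in a trial with bounded outcomes and a fixed, known assignment probability.

Several questions remain. The power of the logarithm in the third regime is not determined, so the parametric rate is undecided when $n=2s^2\le4s-1$. The estimator uses the values of $s$ and $b$, and no attempt has been made to keep its constants or its computational cost small. We have not treated more than two classes, or decision boundaries that meet the faces of the cube.

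## VI. Conclusion

For smooth two-class problems with a regular interior decision boundary, the minimax exponent for estimating the Bayes risk is given by (1). The problems used in the lower bounds have a uniform mixture density, infinitely differentiable class densities, and a single class near the faces of the cube. Each of them therefore has the complete nearest neighbor expansion of [3]. When only $s$ derivatives are bounded uniformly, no procedure for fitting that expansion can improve on (1).

Part of the curse of dimensionality can nevertheless be removed. In high dimension, about half the smoothness needed by the holdout method suffices to estimate the Bayes risk as accurately, to first order, as by counting the errors of the Bayes rule itself.
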